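\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\hat}{\widehat}

\begin{document}

\begin{center}
\Large\bf S-GROS: A Minimax Optimal Aggregation Strategy in Metric Spaces
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A rule for merging $K$ independent estimators with values in a metric space
is introduced. It replaces the majority vote in the GROS procedure of
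Cholaquidis, Joly and Moreno by a continuous score, and it has no tuning
parameter. If the estimators have mean squared error $\sigma^2$, we prove
that the $K$-th moment of the error of the aggregate is at most
$(2\sigma)^K$. The error therefore exceeds $r$ with probability at most
$(2\sigma/r)^K$. We show that, for every $r\ge2\sigma$, this is the best
possible exponential rate in $K$, and that GROS does not attain it. The same
rule has the optimal constant for moments of every order and tolerates any
minority of corrupted groups. Two variants are also studied. The first
selects one of the $K$ estimators and has constant $3$ in place of $2$. The
second works in Hadamard spaces when $\sigma$ is known and has constant $1$.
These constants are optimal too.
\end{abstract}

\section{Introduction}

A standard way of making an estimator reliable is to compute it on $K$
disjoint parts of the sample and to merge the results
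$\mu_1,\dots,\mu_K$. When the target $\mu$ lies in a metric space $(\M,d)$,
Cholaquidis, Joly and Moreno \cite{gros} take the centre $\mu^*$ of a
smallest ball containing a majority of the $\mu_i$. They call this procedure
GROS. With $\sigma^2=\E d^2(\mu_1,\mu)$, their main theorem reads
\begin{equation}\label{eq:gros}
\prob{d(\mu^*,\mu)>4\sigma}\le\delta
\qquad\text{for }K=\lceil 8\log(1/\delta)\rceil .
\end{equation}
The constant $4$ becomes $6$ if the centre has to be one of the $\mu_i$.

Rules of this kind go back to Nemirovsky and Yudin \cite{ny}. Hsu and Sabato
\cite{hs} studied the underlying deterministic problem: if a majority of the
$\mu_i$ are within $t$ of $\mu$, one can find a point within $2t$ of $\mu$,
or one of the $\mu_i$ within $3t$, and in general these factors cannot be
lowered. The geometric median is analysed in \cite{minsker} for Banach
spaces and in \cite{kpb} for spaces of curvature bounded above. Recent work
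on majority-ball rules includes \cite{im,nbj}. The deviation bounds in
\cite{gros,hs,minsker,kpb} come from counting the estimators that fall in a
ball around $\mu$. On the real line, Larsen, Pagh and T\v{e}tek \cite{lpt}
turn this count into a moment inequality: the median of $2t-1$ i.i.d.\
variables has $2t$-th moment about their mean at most
$\binom{2t-1}{t}\sigma^{2t}$. Applied to GROS, that argument loses a factor
$2$ in the radius.

We show that this loss can be avoided in every metric space. Our rule
$\hat\mu$, called S-GROS, depends neither on $\sigma$ nor on $\delta$, and
for all $K\ge1$ and $\delta\in(0,1)$ it satisfies
\begin{equation}\label{eq:intro}
\E\, d^K(\hat\mu,\mu)\le(2\sigma)^K,
\qquad
\prob{d(\hat\mu,\mu)>2\sigma\delta^{-1/K}}\le\delta ,
\end{equation}
see Theorem \ref{thm:main}. With the number of groups in \eqref{eq:gros},
the radius drops from $4\sigma$ to $2.27\sigma$. With the radius in
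\eqref{eq:gros}, the number of groups drops to
$\lceil1.45\log(1/\delta)\rceil$. Moreover, \eqref{eq:intro} is sharp at
every radius. For even $K$ and $r\ge2\sigma$, no function of
$\mu_1,\dots,\mu_K$ can guarantee, in all metric spaces, a failure
probability below $(2\sigma/r)^K/(5K^{3/2})$, even if $\sigma$ and $r$ are
known. We also determine the least constant $C$ for which
$\E d^K\le(C\sigma)^K$ can be achieved for all $K$ in each of the following
situations.

\begin{center}
\begin{tabular}{lcc}
\hline
 & $\sigma$ known & $\sigma$ unknown\\
\hline
All metric spaces & $2$ & $2$\\
All metric spaces, output among the $\mu_i$ & $3$ & $3$\\
Hilbert spaces, or Hadamard spaces & $1$ & $2$\\
\hline
\end{tabular}
\end{center}

Several ingredients are classical. S-GROS is an S-estimator in the sense of
Rousseeuw and Yohai \cite{ry}. What is new is its score, which is given by a
differential equation, and the inequality of Lemma \ref{lem:score}. Bounding
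a score by the logarithm of a quadratic is an idea of Catoni \cite{catoni}.
For the mean of a real random variable, van Parys and Zwart \cite{vpz}
obtain exact exponential rates by matching M-estimators with two-point lower
bounds. Our results are in the same spirit, but they concern arbitrary,
possibly biased, estimators in a metric space. For means and Fr\'echet
means, procedures designed for that target can have a better dependence on
$\delta$ than any general aggregation rule, see \cite{lm,blor}. They rely on
structure that is not assumed here.

Section \ref{sec:main} defines S-GROS, proves \eqref{eq:intro}, and treats
contamination and Hadamard spaces. Section \ref{sec:comp} gives a version
that only needs the distances between the $\mu_i$. Section \ref{sec:lower}
contains the lower bounds, Section \ref{sec:app} some applications, and
Section \ref{sec:end} the remaining questions.

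\section{Sharp aggregation of independent estimators}\label{sec:main}

Throughout, $(\M,d)$ is a separable metric or pseudometric space,
$\mu\in\M$, and $\mu_1,\dots,\mu_K$ are independent random elements of $\M$.
They need not have the same law. We write $[K]=\{1,\dots,K\}$ and
$\|Y\|_a=(\E|Y|^a)^{1/a}$. For $p>0$, put
\[
\sigma_p=\Big(\frac1K\sum_{i=1}^K\E\, d^p(\mu_i,\mu)\Big)^{1/p},
\qquad \sigma=\sigma_2,\qquad C_p=2^{\max\{1,2/p\}} .
\]

Let $H$ be the odd function on $[-1,1]$ given by
\[
H(u)=\exp\Big(-\int_u^1\frac{dz}{\artanh z}\Big),\qquad 0<u\le1 .
\]
The integral diverges as $u\downarrow0$. Hence $H$ is continuous and
strictly increasing, $H(1)=1$, and $H'=H/\artanh$ for $0<|u|<1$. Our score is
\[
h(x)=H(2x-1)\quad(0\le x\le1),\qquad h(x)=1\quad(x\ge1).
\]
Since $h$ is nondecreasing, $h\ge-1$, and $h(1-x)=-h(x)$ on $[0,1]$,
\begin{equation}\label{eq:anti}
x+y\ge1\quad\Longrightarrow\quad h(x)+h(y)\ge0 .
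\end{equation}

For $x\in[0,\infty)^K$, define the scale
\[
S(x)=\inf\Big\{r>0:\ \sum_{i=1}^K h(x_i/r)<0\Big\}.
\]
The sum is continuous and nonincreasing in $r$, and it tends to $-K$ as
$r\to\infty$. Thus $S(x)$ is finite and, for $r>0$,
\begin{equation}\label{eq:level}
S(x)<r\quad\Longleftrightarrow\quad\sum_{i=1}^K h(x_i/r)<0 .
\end{equation}
Clearly $S$ is nondecreasing in each coordinate and homogeneous of degree
one. S-GROS is a measurable choice of
\begin{equation}\label{eq:def}
\hat\mu\in\argmin_{\nu\in\M}R(\nu),
\qquad R(\nu)=S\big(d(\mu_1,\nu),\dots,d(\mu_K,\nu)\big).
\end{equation}
If $h$ is replaced by a step from $-1$ to $1$ at $1/2$, then \eqref{eq:def}
is GROS.

\begin{remark}
The infimum of $R$ need not be attained. In that case, fix any $\eta>0$ and
take a point with $R(\hat\mu)\le(1+\eta)\inf R$. All bounds on $\hat\mu$
below then hold for $d(\hat\mu,\mu)/(1+\eta)$, with the same proofs. Such a
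point can always be chosen measurably. If $\inf R>0$, take the first
suitable term of a fixed dense sequence, which exists because $R$ is
continuous by Lemma \ref{lem:scale}. If $\inf R=0$, then \eqref{eq:level}
shows that a majority of the $\mu_i$ are at distance zero from one another,
and each of these is a minimizer.
\end{remark}

The next lemma is the reason for our choice of $h$. A single score lies, up
to a positive multiple, below the logarithm of $s+x^2/s$ for every $s$. This
is what removes the need to know $\sigma$.

\begin{lem}\label{lem:score}
For every $s>0$ there is a number $c(s)$ with $0<c(s)\le\log(s+1/s)$ such
that
\begin{equation}\label{eq:score}
c(s)\,h(x)\le\log\Big(s+\frac{x^2}{s}\Big)\qquad\text{for all }x\ge0 .
\end{equation}
\end{lem}

\begin{proof}
It is enough to consider $x\in[0,1]$, since beyond $1$ the left side is
constant and the right side increases. Taking $x=0$ and $x=1$ shows that any
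$c(s)$ satisfying \eqref{eq:score} also satisfies
\begin{equation}\label{eq:cbounds}
\log(1/s)\le c(s)\le\log(s+1/s).
\end{equation}
Put $u=2x-1$, $w=4s^2$ and $A=\artanh$. The right side of \eqref{eq:score}
is
\[
G(u,w)=\log\frac{w+(1+u)^2}{2\sqrt w}.
\]
For $|u|<1$, let
\[
N(u,w)=A(u)\,\partial_uG(u,w)-G(u,w)
=\frac{2(1+u)A(u)}{w+(1+u)^2}-G(u,w).
\]
When $w=1-u^2$ we have $w+(1+u)^2=2(1+u)$, so
\begin{equation}\label{eq:contact}
G(u,1-u^2)=A(u),\qquad N(u,1-u^2)=0 .
\end{equation}

\emph{Step 1: $N(u,1)\ge0$.} Let $g=1+u+u^2/2>0$. Then $N(u,1)=F(u)/g$,
where $F(u)=(1+u)A(u)-g\log g$. Using $g'=1+u$ and $(1+u)^2=2g-1$, we get
\begin{align*}
F'(u)&=A(u)+\frac1{1-u}-(1+u)(1+\log g),\\
F''(u)&=\frac1{1-u^2}+\frac1{(1-u)^2}+\Big(\frac1g-\log g\Big)-3 .
\end{align*}
A convex function lies above its tangents. Hence the first three terms of
$F''$ are at least $1+u^2$, $1+2u$ and $1-2(g-1)=1-2u-u^2$, respectively.
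Therefore $F''\ge0$. Since $F(0)=F'(0)=0$, it follows that $F\ge0$.

\emph{Step 2: the sign of $N$.} Fix $u$ with $0<|u|<1$. Differentiation
gives
\[
\partial_wN(u,w)=\frac{(1+u)^4-4w(1+u)A(u)-w^2}{2w\,(w+(1+u)^2)^2}.
\]
The numerator is a concave quadratic in $w$ that is positive at $w=0$. At
$w=1-u^2$ it equals $4(1+u)^2\,[u-(1-u)A(u)]$. This is positive, because
$A(u)<u/(1-u)$ for $u>0$ and $(1-u)A(u)<A(u)<u$ for $u<0$. So $N(u,\cdot)$
increases up to some point beyond $1-u^2$ and decreases afterwards. By
\eqref{eq:contact} and Step 1,
\begin{equation}\label{eq:sign}
N(u,w)\le0\ \text{ if }0<w\le1-u^2,\qquad
N(u,w)\ge0\ \text{ if }1-u^2\le w\le1 .
\end{equation}

\emph{Step 3: the case $s<1/2$.} Write $w=1-v^2$ with $v\in(0,1)$, and set
$c(s)=A(v)/H(v)>0$. Since $H'=H/A$,
\[
\partial_u\frac{G(u,w)}{H(u)}=\frac{N(u,w)}{A(u)H(u)},\qquad 0<|u|<1 .
\]
The denominator is positive. By \eqref{eq:sign}, the derivative is
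nonpositive for $0<|u|\le v$ and nonnegative for $v\le|u|<1$. Thus $G/H$
attains its minimum over $(0,1)$ at $v$, and its maximum over $(-1,0)$ at
$-v$. Both values equal $c(s)$, by \eqref{eq:contact}. Multiplying by
$H(u)$, which has the sign of $u$, gives $G(u,w)\ge c(s)H(u)$ on both
intervals. The points $u=-1,0,1$ follow by continuity.

\emph{Step 4: the case $s\ge1/2$.} By \eqref{eq:cbounds}, $c(s)$ has a
finite limit point as $s\uparrow1/2$, and it is at least $\log2$. We take it
as $c(1/2)$, and \eqref{eq:score} passes to the limit. For $s>1/2$, let
$\gamma=1/(2s)\in(0,1)$. From $s+1/(4s)\ge1$ and the weighted
arithmetic--geometric mean inequality,
\[
s+\frac{x^2}{s}\ \ge\ \gamma\Big(\frac12+2x^2\Big)+1-\gamma
\ \ge\ \Big(\frac12+2x^2\Big)^{\gamma}.
\]
So $c(s)=\gamma\,c(1/2)$ works.
\end{proof}

We now translate \eqref{eq:anti} and \eqref{eq:score} into properties of the
scale.

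\begin{lem}\label{lem:scale}
The function $S$ is continuous. For $x,y\in[0,\infty)^K$ and $s>0$,
\begin{align}
\min_{i\in[K]}(x_i+y_i)&\le\max\{S(x),S(y)\},\label{eq:max}\\
S(x)&\le\prod_{i=1}^K\Big(s+\frac{x_i^2}{s}\Big)^{1/K}.\label{eq:prod}
\end{align}
\end{lem}

\begin{proof}
If $r>\max\{S(x),S(y)\}$, then $\sum_i[h(x_i/r)+h(y_i/r)]<0$ by
\eqref{eq:level}. Some term is negative, and for that index $x_i+y_i<r$ by
\eqref{eq:anti}. This proves \eqref{eq:max}. If $r$ exceeds the right side
of \eqref{eq:prod}, Lemma \ref{lem:score} gives
\begin{equation}\label{eq:sum}
c(s/r)\sum_{i=1}^Kh(x_i/r)\le\sum_{i=1}^K\log\frac{s+x_i^2/s}{r},
\end{equation}
and the right side is negative. Hence $S(x)<r$, which proves
\eqref{eq:prod}.

The sets $\{S<r\}$ are open by \eqref{eq:level}. For continuity, it remains
to show that if $0<r<S(x)$, then $\sum_ih(x_i'/r)\ge0$ for all $x'$ near
$x$. This is clear if $\sum_ih(x_i/r)>0$. Otherwise the sum vanishes at both
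$r$ and $S(x)$, so $h(x_i/r)=h(x_i/S(x))$ for every $i$. Then each $x_i$ is
either zero or larger than $r$, and no term decreases under a small
perturbation.
\end{proof}

Inequality \eqref{eq:max} and the triangle inequality give
$d(\nu,\nu')\le\max\{R(\nu),R(\nu')\}$ for all $\nu,\nu'\in\M$. Since
$R(\hat\mu)\le R(\mu)$, inequality \eqref{eq:prod} shows that, for every
$s>0$,
\begin{equation}\label{eq:det}
d(\hat\mu,\mu)\le R(\mu)\le Z_s,
\qquad\text{where }
Z_s=\prod_{i=1}^K\Big(s+\frac{d^2(\mu_i,\mu)}{s}\Big)^{1/K}.
\end{equation}
This bound is deterministic. It takes the place of the binomial argument,
because the moments of $Z_s$ factorize.

\begin{lem}\label{lem:moment}
For all $p,s>0$,
\[
\|Z_s\|_{pK/2}\le C_p\,s\,\Big(\frac{1+\sigma_p^p/s^p}{2}\Big)^{2/p}.
\]
\end{lem}

\begin{proof}
For $y\ge0$ we have $(1+y^2)^{p/2}\le C_p^{p/2}(1+y^p)/2$, by subadditivity
of $z\mapsto z^{p/2}$ if $p\le2$ and by its convexity if $p\ge2$. By
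independence,
\[
\E Z_s^{pK/2}
=\prod_{i=1}^K\E\Big(s+\frac{d^2(\mu_i,\mu)}{s}\Big)^{p/2}
\le(C_ps)^{pK/2}\prod_{i=1}^K\frac{1+\E\, d^p(\mu_i,\mu)/s^p}{2}.
\]
The arithmetic--geometric mean inequality finishes the proof.
\end{proof}

We take $s=\sigma_p$ in \eqref{eq:det} and Lemma \ref{lem:moment}, or let
$s\downarrow0$ if $\sigma_p=0$. Together with Markov's inequality, this
proves our main result.

\begin{thm}\label{thm:main}
Let $K\ge1$, let $\mu_1,\dots,\mu_K$ be independent estimators of $\mu$ in a
separable pseudometric space, and let $\hat\mu$ be given by \eqref{eq:def}.
Then, for every $p>0$,
\begin{equation}\label{eq:mainp}
\|d(\hat\mu,\mu)\|_{pK/2}\le\|R(\mu)\|_{pK/2}\le C_p\,\sigma_p .
\end{equation}
In particular, $\E\,d^K(\hat\mu,\mu)\le(2\sigma)^K$, and for all $r>0$ and
$\delta\in(0,1)$,
\begin{equation}\label{eq:main}
\prob{d(\hat\mu,\mu)\ge r}\le\Big(\frac{2\sigma}{r}\Big)^K,
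\qquad
\prob{d(\hat\mu,\mu)>2\sigma\delta^{-1/K}}\le\delta .
\end{equation}
\end{thm}

\begin{remark}
For unbalanced groups, the bound in \cite{gros} involves the largest of the
$K$ mean squared errors. Here only their average appears. The case $p<2$
covers estimators with infinite mean squared error.
\end{remark}

\begin{remark}
In spaces of nonpositive curvature, \cite[Theorem 3.3]{kpb} and Chebyshev's
inequality bound the probability that the geometric median has error larger
than $r$ by
\[
\Big[\Big(\frac q\alpha\Big)^{\alpha}
\Big(\frac{1-q}{1-\alpha}\Big)^{1-\alpha}\Big]^K,
\qquad q=\frac{(1-\alpha)^2}{1-2\alpha}\,\frac{\sigma^2}{r^2}<\alpha<\frac12 .
\]
Since $(1-\alpha)^2\ge4\alpha(1-2\alpha)$, the bracket exceeds
$(q/\alpha)^{1/2}\ge2\sigma/r$. So \eqref{eq:main} is smaller for every
admissible $r$ and $\alpha$, although it makes no curvature assumption.
\end{remark}

\subsection{Contaminated groups}

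Suppose that an adversary, who has seen all the data, replaces at most
$m<K/2$ of the $\mu_i$ by arbitrary points. This includes the replacement of
$m$ observations in the original sample. Let $R'$ and $\hat\mu'$ be computed
from the altered points. As before, $d(\hat\mu',\mu)\le R'(\mu)$.

If $t=\max_id(\mu_i,\mu)$ before the replacement, then the altered sum of
scores at $\mu$ is at most $(K-m)h(t/r)+m$. This is negative for large $r$,
whatever the adversary does. Hence $\hat\mu'$ stays bounded, and S-GROS
tolerates the same number of corrupted groups as GROS. There is also a
deviation bound.

\begin{thm}\label{thm:cont}
For every $r>0$,
\[
\prob{d(\hat\mu',\mu)\ge r}
\le\Big(\frac52\Big)^{2m}\Big(\frac{2\sigma}{r}\Big)^{K-2m}.
\]
\end{thm}

\begin{proof}
If $\sigma=0$, then $R'(\mu)=0$ almost surely. If $r<2\sigma$, there is
nothing to prove. So let $r\ge2\sigma>0$. If $R'(\mu)\ge r$, the altered sum
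of scores at scale $r$ is nonnegative. Since $|h|\le1$, the original points
then satisfy $\sum_ih(d(\mu_i,\mu)/r)\ge-2m$. Inequality \eqref{eq:sum}
holds for all $r,s>0$, and Lemma \ref{lem:score} gives
$e^{c(\sigma/r)}\le\sigma/r+r/\sigma\le5r/(4\sigma)$. Therefore
\[
Z_\sigma^K\ge r^K\Big(\frac{4\sigma}{5r}\Big)^{2m}.
\]
Now apply Markov's inequality with $\E Z_\sigma^K\le(2\sigma)^K$.
\end{proof}

\subsection{Spaces of nonpositive curvature}

A Hadamard space is a complete geodesic metric space in which every geodesic
$\gamma:[0,1]\to\M$ and every point $z$ satisfy
\begin{equation}\label{eq:cat}
d^2(\gamma_\tau,z)\le(1-\tau)d^2(\gamma_0,z)+\tau d^2(\gamma_1,z)
-\tau(1-\tau)d^2(\gamma_0,\gamma_1),
\end{equation}
see \cite{sturm}. Hilbert spaces are the basic example. In such a space, the
knowledge of $\sigma$ allows us to halve the radius. For $s>0$, define
\begin{equation}\label{eq:had}
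\bar\mu_s=\argmin_{\nu\in\M}\sum_{i=1}^K\rho_s\big(d(\mu_i,\nu)\big),
\qquad \rho_s(t)=\int_0^t\arsinh(z/s)\,dz .
\end{equation}
This is a transformed Fr\'echet mean in the sense of \cite{schotz}. On the
real line it belongs to Catoni's class of M-estimators \cite{catoni}.

The objective in \eqref{eq:had} is continuous and tends to infinity with
$d(\mu_1,\nu)$. On a bounded interval, $\rho_s(t)-\lambda t^2$ is convex and
nondecreasing for small $\lambda>0$. Distance functions are convex along
geodesics, so by \eqref{eq:cat} the objective is strongly convex on balls.
Hence minimizing sequences are Cauchy, and the minimizer exists, is unique,
and depends continuously on the $\mu_i$.

\begin{lem}\label{lem:had}
In a Hadamard space, $d(\bar\mu_s,\mu)\le Z_s/2$.
\end{lem}

\begin{proof}
Assume that $D=d(\bar\mu_s,\mu)>0$. Put $x_i=d(\mu_i,\mu)$,
$t_i=d(\mu_i,\bar\mu_s)$ and $\theta_i=\arsinh(t_i/s)$. By the triangle
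inequality, there are $u_i\in[-1,1]$ such that
$x_i^2=t_i^2+D^2-2Dt_iu_i$. Along the geodesic $\gamma$ from $\bar\mu_s$ to
$\mu$, inequality \eqref{eq:cat} becomes
$d^2(\gamma_\tau,\mu_i)\le t_i^2-2\tau Dt_iu_i+\tau^2D^2$. By minimality,
\[
\sum_i\rho_s(t_i)\le
\sum_i\rho_s\Big(\sqrt{t_i^2-2\tau Dt_iu_i+\tau^2D^2}\Big),
\qquad 0\le\tau\le1 .
\]
Equality holds at $\tau=0$, where the right side has right derivative
$-D\sum_iu_i\theta_i$. (Terms with $t_i=0$ contribute zero because
$\rho_s'(0)=0$.) Hence $\sum_iu_i\theta_i\le0$. On the other hand, the
inequality $s^2+t_i^2+D^2\ge2D\sqrt{s^2+t_i^2}$ and the convexity of the
exponential give
\[
\frac{s^2+x_i^2}{2sD}\ge\cosh\theta_i-u_i\sinh\theta_i
=\frac{1-u_i}2e^{\theta_i}+\frac{1+u_i}2e^{-\theta_i}
\ge e^{-u_i\theta_i}.
\]
Multiplying over $i$ yields $(Z_s/(2D))^K\ge1$.
\end{proof}

Lemmas \ref{lem:moment} and \ref{lem:had} give the following result.

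\begin{thm}\label{thm:had}
Let $\M$ be a separable Hadamard space and let $s>0$. Then
$\|d(\bar\mu_s,\mu)\|_K\le(s^2+\sigma^2)/(2s)$. If $s\ge\sigma_p$, then
$\|d(\bar\mu_s,\mu)\|_{pK/2}\le C_ps/2$. In particular, for $s=\sigma>0$ and
all $r>0$,
\[
\E\,d^K(\bar\mu_\sigma,\mu)\le\sigma^K,
\qquad
\prob{d(\bar\mu_\sigma,\mu)\ge r}\le\Big(\frac\sigma r\Big)^K .
\]
\end{thm}

The score $\arsinh$ is unbounded, so Theorem \ref{thm:cont} does not extend
to $\bar\mu_s$.

\section{Computational aspects}\label{sec:comp}

The value $R(\nu)$ can be found by bisection, but a search over all of $\M$
may be out of reach. As in \cite{hs,gros}, we therefore give a rule that
returns one of the $\mu_i$ and uses only their mutual distances. For
$j\in[K]$ and $t\ge0$, let $y^{j,t}$ be the vector with coordinates
\[
y^{j,t}_i=\max\{t,\ d(\mu_i,\mu_j)-t\},\qquad i\in[K].
\]
These are lower bounds for the distances from the $\mu_i$ to any point whose
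nearest estimator is $\mu_j$, at distance $t$. We choose
\begin{equation}\label{eq:sel}
(\hat\jmath,\hat t\,)\in\argmin_{j\in[K],\ t\ge0}S(y^{j,t}),
\end{equation}
with $\hat\jmath$ as small as possible. The minimum is attained, since $S$
is continuous and $S(y^{j,t})\ge2t$ by \eqref{eq:max}.

\begin{lem}\label{lem:sel}
We have $d(\mu_{\hat\jmath},\mu)\le\frac32R(\mu)$.
\end{lem}

\begin{proof}
Let $x_i=d(\mu_i,\mu)$, let $j_0$ minimize $x_j$, and put $t_0=x_{j_0}$.
Then $y_i^{j_0,t_0}\le x_i$ for all $i$. Thus $y=y^{\hat\jmath,\hat t}$
satisfies $2\hat t\le S(y)\le S(x)=R(\mu)$. For every $i$,
\[
d(\mu_{\hat\jmath},\mu)\le d(\mu_{\hat\jmath},\mu_i)+x_i
\le\hat t+y_i+x_i .
\]
Minimize over $i$ and apply \eqref{eq:max}.
\end{proof}

Combining this lemma with \eqref{eq:mainp}, we obtain the practical
counterpart of Theorem \ref{thm:main}.

\begin{thm}\label{thm:sel}
For every $p>0$, $\|d(\mu_{\hat\jmath},\mu)\|_{pK/2}\le\frac32C_p\sigma_p$.
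In particular, for all $\delta\in(0,1)$,
\[
\prob{d(\mu_{\hat\jmath},\mu)>3\sigma\delta^{-1/K}}\le\delta .
\]
\end{thm}

For $K=\lceil8\log(1/\delta)\rceil$ the radius is at most $3.4\sigma$. This
is below both the $6\sigma$ that \cite{gros} obtains by selection and the
$4\sigma$ that it obtains by searching the whole space.

Problem \eqref{eq:sel} consists of $K$ one-dimensional searches, and a
geometric grid suffices for them. Let $d_-$ and $d_+$ be the smallest and
largest nonzero distances between the $\mu_i$. Values $t>d_+/2$ are never
needed. Values $t\le\eta d_-/(1+\eta)$ can be replaced by $0$, and the
others can be rounded up to a power of $1+\eta$. This multiplies each
coordinate of $y^{j,t}$, and hence the bound, by at most $1+\eta$.

\section{Optimality of the bounds}\label{sec:lower}

A \emph{rule} is a measurable, possibly randomized, map $T:\M^K\to\M$. A
\emph{model} is a pair $(\mu,Q)$, under which $\mu_1,\dots,\mu_K$ are
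i.i.d.\ with law $Q$. In this section $K$ is even. A rule for an odd number
of estimators can be applied to one more by ignoring the last, so Theorem
\ref{thm:lower} holds for odd $K$ with $K+1$ in place of $K$.

Some of the models below share the same $Q$. If $\mu$ is required to be a
function of $Q$, replace $Q$ by $(1-\eta)Q+\eta\delta_\mu$ with $\eta$
small. This does not increase $\sigma_p$, and it retains at least a fraction
$(1-\eta)^K$ of each failure probability.

We start with a standard two-point testing bound.

\begin{lem}\label{lem:test}
Let $U_1,U_{-1}$ be laws with disjoint finite supports, let $0<q\le1/2$, and
put $Q_e=(1-q)U_e+qU_{-e}$ for $e=\pm1$. Every possibly randomized
$\phi:\M^K\to\{-1,1\}$ satisfies
\[
\sum_{e=\pm1}Q_e^{\otimes K}(\phi\ne e)
\ge\frac{(4q(1-q))^{K/2}}{\sqrt{2K}} .
\]
\end{lem}

\begin{proof}
The two product laws agree on the set of samples with $K/2$ points in each
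support. The sum is therefore at least the mass of this set, which is
$\binom K{K/2}(q(1-q))^{K/2}$. Finally, $\binom K{K/2}\ge2^K/\sqrt{2K}$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $s>0$. The rules below may depend on $s$ and $r$.
\begin{enumerate}
\item[(a)] If $r\ge2s$, there is a metric space with $2K$ points on which,
for every rule $T$, some model with $\sigma\le s$ satisfies
\[
\prob{d(T,\mu)\ge r}\ge\frac1{5K^{3/2}}\Big(\frac{2s}r\Big)^K .
\]
\item[(b)] If $r>s$, then for every rule $T$ on $\R$, some model with
$\sigma=s$ satisfies
\[
\prob{|T-\mu|\ge r}\ge\frac1{\sqrt{8K}}\Big(\frac sr\Big)^K .
\]
\end{enumerate}
\end{thm}

\begin{proof}
By scaling, assume that $r=1$.

(a) Choose $q\in(0,1/2)$ with $q(1-q)(1+1/K)=s^2$. On
$\M_q=\{-1,1\}\times[K]$ define, for $k\ne l$,
\begin{gather*}
d\big((e,k),(e,l)\big)=q,\qquad
d\big((e,k),(-e,l)\big)=1-q,\\
d\big((e,k),(-e,k)\big)=1 .
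\end{gather*}
Every triangle has sides $(q,q,q)$, $(q,1-q,1-q)$ or $(q,1-q,1)$, so $d$ is
a metric. Let $U_e$ be uniform on $\{e\}\times[K]$, and pair the target
$\mu=(e,k)$ with the law $Q_e$ of Lemma \ref{lem:test}. In each of these
$2K$ models,
\begin{align*}
\sigma^2&=\Big(1-\frac1K\Big)\big[(1-q)q^2+q(1-q)^2\big]+\frac qK\\
&=q(1-q)+\frac{q^2}K\le s^2 .
\end{align*}
Let $\phi$ be the first coordinate of $T$. If $\phi\ne e$, then $T$ is at
distance $1$ from one of the $K$ targets $(e,k)$. By Lemma \ref{lem:test},
the average of $\prob{d(T,\mu)\ge1}$ over the $2K$ models is at least
\begin{equation}\label{eq:avg}
\frac{(4q(1-q))^{K/2}}{(2K)^{3/2}} .
\end{equation}
The numerator is $(2s)^K(1+1/K)^{-K/2}\ge(2s)^K\exp(-1/2)$, and
$2^{3/2}\exp(1/2)<5$.

(b) Choose $q\in(0,1/2)$ with $4q(1-q)=s^2$. Let $U_e$ be the point mass at
$e(1-2q)$, and pair $\mu=e$ with $Q_e$. Then
$\sigma^2=4(1-q)q^2+4q(1-q)^2=s^2$. Put $\phi=1$ if $T\ge0$, and $\phi=-1$
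otherwise. If $\phi\ne e$, then $|T-e|\ge1$, and Lemma \ref{lem:test}
applies.
\end{proof}

Consider the smallest radius that can be guaranteed in all metric spaces
with confidence $1-\delta$, given that $\sigma\le s$. By Theorems
\ref{thm:main} and \ref{thm:lower}(a), for $\delta<1/(5K^{3/2})$ it lies
between
\[
(5K^{3/2})^{-1/K}\cdot2s\,\delta^{-1/K}
\qquad\text{and}\qquad 2s\,\delta^{-1/K}.
\]
The ratio of these numbers is $1+O(K^{-1}\log K)$, uniformly in $\delta$.
Part (b) matches Theorem \ref{thm:had} in the same way. The next result
deals with the remaining constants and completes the table in the
Introduction.

\begin{thm}\label{thm:const}
\begin{enumerate}
\item[(a)] Fix $p>0$ and $C<C_p$. For large $K$, there is a finite metric
space on which no rule satisfies $\|d(T,\mu)\|_{pK/2}\le C\sigma_p$ in all
models, even if it is given $\sigma_p$.
\item[(b)] Let $\M$ contain two points at positive distance. If one rule $T$
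satisfies $\prob{d(T,\mu)\ge r}\le(C\sigma/r)^K$ for all models and all
$r>0$, then $C\ge2\,(4K^{3/2})^{-1/K}$.
\item[(c)] There is a finite metric space on which, for every rule with
$T\in\{\mu_1,\dots,\mu_K\}$, some model has $\sigma^2=1+8/K$ and
$\prob{d(T,\mu)\ge3}\ge1/K$. In this model,
$\|d(T,\mu)\|_K\ge(3-o(1))\sigma$ as $K\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For $p\ge2$, use the space $\M_q$ and its $2K$ models with $q=1/2$. They
have the same value of $\sigma_p$, and $\sigma_p^p\le2^{-p}+1/(2K)$. By
\eqref{eq:avg}, in one of them $\|d(T,\mu)\|_{pK/2}\ge(2K)^{-3/(pK)}$. The
ratio of this norm to $\sigma_p$ is at least $2-o(1)$.

For $p\le2$, use two points, labelled $\pm1$, at distance $1$. Take
$U_e=\delta_e$, $\mu=e$ and $q=1/K$, so that $\sigma_p^p=q$. By Lemma
\ref{lem:test}, in one of the two models
\[
\|d(T,\mu)\|_{pK/2}\ge(8K)^{-1/(pK)}\big(4q(1-q)\big)^{1/p}
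=(4^{1/p}-o(1))\,\sigma_p .
\]

(b) After scaling, let $d(a,b)=1$. Let $B$ be the event that $K/2-1$ of the
$\mu_i$ equal $b$ and the others equal $a$. The conditional law of $T$ given
$B$ is the same in all models that give $B$ positive probability. First take
$\mu=a$ and $Q=(1-q)\delta_a+q\delta_b$, so that $\sigma^2=q$. As
$q\downarrow0$, $\prob B$ has order $q^{K/2-1}$, while
$\prob{d(T,a)\ge r}=O(q^{K/2})$ for each $r>0$. Hence $d(T,a)=0$ almost
surely on $B$.

Now take $\mu=b$ and $Q=q\delta_a+(1-q)\delta_b$ with $q=2/K$. The error
equals $1$ on $B$, so $\prob B\le C^Kq^{K/2}$. That is,
\[
C^K\ge\binom K{K/2+1}\,q\,(1-q)^{K/2-1}
\ge\frac{2^K}{2\sqrt{2K}}\cdot\frac2K\cdot\exp(-1)
\ge\frac{2^K}{4K^{3/2}} .
\]

(c) We use the type of space by which Hsu and Sabato \cite{hs} prove their
deterministic factor $3$. Take points $a_1,\dots,a_K,z_1,\dots,z_K$ with
$d(a_k,z_k)=3$ and, for $k\ne l$, with $d(a_k,z_l)=1$ and
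$d(a_k,a_l)=d(z_k,z_l)=2$. Every triangle has sides $(2,2,2)$, $(2,1,1)$ or
$(2,1,3)$. Let $Q$ be uniform on the $z_l$. Each model $(a_k,Q)$ has
$\sigma^2=1+8/K$. For some $k$, the rule returns $z_k$ with probability at
least $1/K$, and we take $\mu=a_k$.
\end{proof}

\begin{remark}
The power $K-2m$ in Theorem \ref{thm:cont} cannot be increased. In the
two-point space of part (a), with $\sigma^2=q$, fix a sample with $K/2$
entries of each sign. Under either model, the adversary can produce this
sample with probability at least $q^{K/2-m}(1-q)^{K/2+m}$. Under one of
them, the rule thus has error $1$ with at least half of this probability,
which has order $\sigma^{K-2m}$ as $q\downarrow0$.
\end{remark}

Finally, we check that \eqref{eq:main} could not have been reached by a
finer analysis of GROS.

\begin{prop}\label{prop:gros}
Let $r\ge2s>0$. The supremum of $\prob{d(\mu^*,\mu)\ge r}$ over finite
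metric spaces and models with $\sigma\le s$ is at least
$\prob{\mathrm{Bin}(K,4s^2/r^2)>K/2}$.
\end{prop}

\begin{proof}
Let $0<t<r/2$. Join each of $z_1,\dots,z_N$ to a point $b$ by an edge of
length $t$, and to $\mu$ by an edge of length $r-t$. Give the vertices the
shortest-path metric, so that $d(\mu,b)=r$. Let $Q$ spread mass
$s^2/(r-t)^2$ uniformly over the $z_l$ and put the rest at $\mu$. Then
$\sigma=s$. Suppose that more than $K/2$ of the $\mu_i$ fall among the
$z_l$, and that these are distinct. Then $b$ is the only centre of a closed
ball of radius $t$ that contains a majority, so $\mu^*=b$. Let $N\to\infty$
and then $t\uparrow r/2$.
\end{proof}

For $2\sigma<r<2\sqrt2\,\sigma$, the worst-case failure probability of GROS
therefore tends to one as $K\to\infty$, whereas that of S-GROS tends to zero
exponentially fast. At $r=4\sigma$, the binomial probability is
$(3/4)^{K/2+o(K)}$. So GROS needs at least $6.9\log(1/\delta)$ groups for
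small $\delta$, while $\lceil\log_2(1/\delta)\rceil$ are enough for S-GROS.

\section{Some applications of S-GROS}\label{sec:app}

Theorem \ref{thm:main} holds for every $K$, so the number of groups can be
adapted to the rate of the underlying estimator.

\begin{cor}\label{cor:rate}
Suppose that an estimator based on $\ell$ i.i.d.\ observations has mean
squared error at most $V\ell^{-2\alpha}$ for every $\ell$, where
$V,\alpha>0$. Given $n$ observations and $\delta\in(0,1)$, let
$K=\lceil\alpha^{-1}\log(1/\delta)\rceil\le n$, and form $K$ disjoint groups
of size $\lfloor n/K\rfloor$. With probability at least $1-\delta$,
\[
d(\hat\mu,\mu)\le2e^\alpha\sqrt V\,\lfloor n/K\rfloor^{-\alpha}.
\]
The factor $2$ becomes $3$ for the rule \eqref{eq:sel}. In a Hadamard space,
it becomes $1$ for the rule \eqref{eq:had} with
$s=\sqrt V\lfloor n/K\rfloor^{-\alpha}$.
\end{cor}

\begin{proof}
We have $\delta^{-1/K}\le e^\alpha$ and
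$\sigma\le\sqrt V\lfloor n/K\rfloor^{-\alpha}$. Apply Theorems
\ref{thm:main}, \ref{thm:sel} and \ref{thm:had}.
\end{proof}

\subsection{Parametric rates}

For $\alpha=1/2$, and up to rounding, the radius is
$4.67\sqrt{V\log(1/\delta)/n}$. The corresponding constant from
\eqref{eq:gros} is $4\sqrt8\approx11.3$. As an example, the inductive mean
in a Hadamard space estimates the Fr\'echet mean $\mu$ of $X$ with mean
squared error at most $V/\ell$, where $V=\E\,d^2(X,\mu)$
\cite[Theorem 4.7]{sturm}. For the geometric median of such estimators,
\cite[Theorem 4.3]{kpb} gives the constant $11$. Corollary \ref{cor:rate}
gives $4.67$, and $2.34$ if $V$ is known.

\subsection{Nonparametric rates}

The choice $K\approx8\log(1/\delta)$ in \eqref{eq:gros} does not depend on
the rate. Consider a regression or density estimator with $\alpha=1/3$ in
$L_2$ of a known measure. Up to rounding, \eqref{eq:gros} gives the radius
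$8\sqrt V(\log(1/\delta)/n)^{1/3}$. Corollary \ref{cor:rate} replaces $8$ by
$4.03$. As $L_2$ is a Hilbert space, this becomes $2.02$ if $V$ is known.

\section{Concluding remarks}\label{sec:end}

Replacing the majority vote by a suitable continuous score gives the exact
exponential rate for aggregating independent estimators under a mean squared
error bound. It requires no assumption on the geometry and no knowledge of
the scale. Three questions remain. The upper and lower bounds on the failure
probability differ by a factor polynomial in $K$. Under contamination, we
have found the optimal power of $\sigma/r$, but we do not claim that the
factor $(5/2)^{2m}$ is optimal. Lastly, for Banach spaces with known
$\sigma$, our results only place the best constant between $1$ and $2$.

\end{document}
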